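\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\swapnumbers
\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}

\DeclareMathOperator*{\esssup}{ess\,sup}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Diagonals of reflected maxmin copulas and of maxmin copulas}\\[8mm]
{\bf Abstract}
\end{center}

{\small\noindent
Reflected maxmin (RMM) copulas come from shock models in which a common shock helps one component of a system and harms the other. Ko\v{s}ir and Omladi\v{c} \cite{KoOm} characterized the diagonal sections of the symmetric ones. We remove the assumption of symmetry. We give a necessary and sufficient condition for values prescribed on the diagonal, or on any part of it, to be those of an RMM copula, and we construct the generators. In contrast with the symmetric case, no condition that inspects a bounded number of points at a time can serve this purpose. We find the best possible pointwise bounds for RMM copulas with a given diagonal $\delta$ on the square over the interval where $0<\delta(t)<t^2$. We also characterize the diagonal sections of maxmin copulas.
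}

\section{Introduction}

A copula describes the dependence between random variables separately from their marginal distributions. Often only a part of it can be observed. If $(U,V)$ is distributed according to a copula $C$, then the distribution function of $\max\{U,V\}$ is the diagonal section $\delta(t)=C(t,t)$. The diagonals of arbitrary copulas are well understood (cf.\ \cite{Nels}). For a family that comes from a stochastic model, one would like to know which diagonals are compatible with the model, and how much the diagonal says about the rest of the copula.

The families considered here come from shock models, a subject that goes back to Marshall and Olkin \cite{MaOl} and Marshall \cite{Mars}. For independent shocks $Z_1,Z_2,Z_3$, Omladi\v{c} and Ru\v{z}i\'{c} \cite{OmRu} determined the copula of $(\max\{Z_1,Z_3\},\min\{Z_2,Z_3\})$ and named it the maxmin copula. Ko\v{s}ir and Omladi\v{c} \cite{KoOm} showed that after a reflection of the second variable it takes the form
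\[
 C_{f,g}(u,v)=\max\{0,uv-f(u)g(v)\},
\]
where $f$ and $g$ run through one and the same class of generators. These are the reflected maxmin (RMM) copulas, and those with $f=g$ are the symmetric (SRMM) ones. Later papers treat their asymmetry \cite{KKMO1}, their dependent and multivariate versions \cite{KKMO2}, their extreme generators \cite{KKMO3} and their singular components \cite{KoOm2}.

A model for the study of diagonals in this area is the work of Durante et al.\ \cite{DuKoMeSe} on semilinear copulas, which are the symmetric Marshall copulas. The corresponding result of Ko\v{s}ir and Omladi\v{c} \cite[Theorem 22]{KoOm} says that a diagonal function $\delta$ belongs to an SRMM copula exactly when
\begin{equation}\label{eq:sym}
 \delta^\#(t)=\frac{\delta(t)}{t^2}\quad\mbox{and}\quad \widehat\delta(t)=t+\sqrt{t^2-\delta(t)}\quad\mbox{are nondecreasing.}
\end{equation}
They raise the question for all RMM copulas, and show that there the first condition is still necessary while the second is not \cite[Proposition 20 and Example 27]{KoOm}. To our knowledge the general question has not been answered. The difficulty is that one has to factor $t^2-\delta(t)$ into two unknown generators, whereas in the symmetric case it suffices to take the square root.

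We show that only one factorization has to be tested. When $\delta^\#$ is nondecreasing, a backward recursion produces a function $f_\delta$ from $\delta$. Our main result, Theorem \ref{thm:main}, states that $\delta$ is the diagonal of an RMM copula exactly when
\[
 \delta^\#(t)\quad\mbox{and}\quad \widetilde\delta(t)=t+\frac{t^2-\delta(t)}{f_\delta(t)}\quad\mbox{are nondecreasing.}
\]
The same criterion applies when $\delta$ is prescribed only on a subset of the unit interval. The function $f_\delta$ is the greatest solution of a system of monotone inequalities, which is a classical device (cf.\ \cite{CoVe}). The point of the proof is that this solution also meets the one constraint that is left out of the system, whenever any factorization does.

Section \ref{sec:rmm} collects the facts on generators that we need, and Section \ref{sec:diag} contains the main theorem. In Section \ref{sec:prop} we put the criterion in differential form and prove that it cannot be replaced by conditions on a bounded number of points. Section \ref{sec:bounds} gives the best possible bounds for $C(u,v)$ when $u$ and $v$ lie in the interval where $0<\delta(t)<t^2$. In Section \ref{sec:mm} we characterize the diagonals of maxmin copulas.

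\section{Reflected maxmin copulas revisited}\label{sec:rmm}

A \emph{generator} is a function $f:[0,1]\to[0,\infty)$ such that
\begin{description}
 \item[(G1)] $f(0)=f(1)=0$,
 \item[(G2)] $\widehat f(t)=t+f(t)$ is nondecreasing,
 \item[(G3)] $f^*(t)=f(t)/t$ is nonincreasing on $(0,1]$.
\end{description}
By \cite[Lemmas 1, 2 and Theorem 3]{KoOm}, $C_{f,g}$ is a copula for any two generators $f,g$, and the maxmin copulas are precisely the functions
\begin{equation}\label{eq:mm}
 u-C_{f,g}(u,1-v)=\min\{u,\,uv+f(u)g(1-v)\}.
\end{equation}
A \emph{diagonal function} is a nondecreasing $2$-Lipschitz function $\delta:[0,1]\to[0,1]$ with $\delta(t)\le t$ and $\delta(1)=1$. These are exactly the diagonal sections of copulas \cite{Nels}.

Every generator satisfies $f(t)\le1-t$. Conditions \textbf{(G2)} and \textbf{(G3)} give
\begin{equation}\label{eq:lip}
 -1\le\frac{f(t)-f(s)}{t-s}\le f^*(s)\qquad(0<s<t),
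\end{equation}
so they force $f$ to be locally Lipschitz away from $0$. The pointwise supremum and infimum of a nonempty family of generators are clearly generators.

\begin{lemma}\label{lem:ext}
Let $1\in S\subseteq(0,1]$, and let $h:S\to[0,\infty)$ satisfy $h(1)=0$ and conditions {\rm\textbf{(G2)}} and {\rm\textbf{(G3)}} on $S$. Then $h$ extends to a generator.
\end{lemma}

\begin{proof}
For $s\in S$ let $e_s(t)=\max\{0,\min\{t\,h^*(s),\widehat h(s)-t\}\}$. Since $\widehat h(s)\le1$, this is a generator, and $e_s(s)=h(s)$. For $t\in S$ we have $e_s(t)\le h(t)$, by \textbf{(G3)} if $t\le s$ and by \textbf{(G2)} if $t\ge s$. So $\sup_{s\in S}e_s$ extends $h$.
\end{proof}

\textbf{Definition.} A pair of generators $(f,g)$ is a \emph{reduced pair} for a diagonal function $\delta$ if $f(t)g(t)=t^2-\delta(t)$ for all $t\in[0,1]$.\\

In this case $\delta$ is the diagonal of $C_{f,g}$, and $(g,f)$ and $(\max\{f,g\},\min\{f,g\})$ are reduced pairs too. As in \cite{KoOm}, we write $a_\delta$ for the largest zero of $\delta$.

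\begin{lemma}\label{lem:red}
If $\delta$ is the diagonal of $C_{f,g}$, then there is a reduced pair for $\delta$ that agrees with $(f,g)$ on $[a_\delta,1]$.
\end{lemma}

\begin{proof}
Put $a=a_\delta$. We have $fg=t^2-\delta$ on $(a,1]$ and at $0$, which settles the case $a=0$. If $a>0$, then $f^*(a)g^*(a)=1$ by continuity. Replace $f$ and $g$ on $[0,a]$ by $tf^*(a)$ and $tg^*(a)$. The new functions are generators, and their product on $[0,a]$ is $t^2$.
\end{proof}

\section{Diagonals of general RMM copulas}\label{sec:diag}

In this section $S$ is any set with $1\in S\subseteq(0,1]$, and $\delta:S\to[0,1]$ is any function with $\delta(1)=1$. The case of a full diagonal is $S=(0,1]$. Suppose that $\delta^\#$ is nondecreasing on $S$, and write
\[
 p(t)=t^2-\delta(t),\qquad q(t)=\frac{p(t)}{t}.
\]
These functions are nonnegative, and if they vanish at a point of $S$, they vanish at all larger points of $S$.

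For a finite set $T=\{t_0<t_1<\dots<t_n=1\}\subseteq S$ define $f_T(t_k)=x_k$ by
\begin{equation}\label{eq:rec}
 x_n=0,\qquad x_k=\min\left\{x_{k+1}+t_{k+1}-t_k,\ \ x_{k+1}\frac{q(t_k)}{q(t_{k+1})}\right\},
\end{equation}
where the second entry is omitted if $q(t_{k+1})=0$. Note that $x_k>0$ for $k<n$. For $t\in S$ put
\[
 f_\delta(t)=\inf_{T\ni t}f_T(t),\qquad g_\delta(t)=\frac{p(t)}{f_\delta(t)},\qquad \widetilde\delta(t)=t+g_\delta(t).
\]
Here $g_\delta(t)=0$ if $p(t)=0$, and $g_\delta(t)=\infty$ if $p(t)>0=f_\delta(t)$.

Call a function $h:S\to[0,\infty)$ \emph{admissible} on $S$ if $h(1)=0$ and
\begin{equation}\label{eq:adm}
 h(s)\le h(t)+t-s\quad\mbox{and}\quad h(s)q(t)\le h(t)q(s)\qquad\mbox{for all } s<t \mbox{ in } S.
\end{equation}

\begin{lemma}\label{lem:max}
The functions $f_T$ decrease pointwise to $f_\delta$ as $T$ increases by inclusion. The function $f_\delta$ is the greatest admissible function on $S$, and it satisfies {\rm\textbf{(G2)}} and {\rm\textbf{(G3)}} on $S$.
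\end{lemma}

\begin{proof}
By \eqref{eq:rec}, $f_T$ satisfies \eqref{eq:adm} for consecutive points of $T$, and hence for all points of $T$. Downward induction shows that every function admissible on $T$ is at most $f_T$. In particular, $f_{T'}\le f_T$ on $T$ whenever $T\subseteq T'$. So $f_\delta$ is the pointwise limit of the net $(f_T)$. It is therefore admissible on $S$, and it dominates every function that is admissible on $S$.

Condition \textbf{(G2)} is part of \eqref{eq:adm}. Since $q(t)/t=1-\delta^\#(t)$ is nonincreasing, both entries of the minimum in \eqref{eq:rec} are at least $x_{k+1}t_k/t_{k+1}$. Thus each $f_T$ satisfies \textbf{(G3)}, and so does the limit.
\end{proof}

\begin{theorem}\label{thm:main}
Let $1\in S\subseteq(0,1]$ and let $\delta:S\to[0,1]$ satisfy $\delta(1)=1$. There is an RMM copula $C$ with $C(t,t)=\delta(t)$ for all $t\in S$ if and only if $\delta^\#$ and $\widetilde\delta$ are nondecreasing on $S$.

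In that case $f_\delta$ and $g_\delta$ extend to generators of such a copula. Moreover, any two generators with $fg=p$ on $S$ lie between $g_\delta$ and $f_\delta$ on $S$.
\end{theorem}

\begin{proof}
Suppose that $\delta^\#$ and $\widetilde\delta$ are nondecreasing. Since $\widetilde\delta(1)=1$, the function $g_\delta$ is finite, and it satisfies \textbf{(G2)} on $S$. On the initial part of $S$ where $p>0$, the function $g_\delta^*=q/f_\delta$ is nonincreasing by \eqref{eq:adm}. On the rest of $S$ it is zero. So $g_\delta$ satisfies \textbf{(G3)}. By Lemmas \ref{lem:ext} and \ref{lem:max}, $f_\delta$ and $g_\delta$ extend to generators $f$ and $g$, and $C_{f,g}(t,t)=\max\{0,t^2-p(t)\}=\delta(t)$ on $S$.

Conversely, suppose that a copula $C$ exists. By Lemma \ref{lem:red} there are generators with $fg=p$ on $S$. Then $\delta^\#=1-f^*g^*$ is nondecreasing. For any such pair we have $q=fg^*$, so \textbf{(G2)} for $f$ and \textbf{(G3)} for $g$ show that $f$ is admissible. The same holds for $g$. Thus $f,g\le f_\delta$, and consequently $f,g\ge g_\delta$. This proves the last assertion.

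It remains to show that $\widetilde\delta$ is nondecreasing. Fix $T$ and write $f_k=f(t_k)$ and $g_k=g(t_k)$. Let $y_k=p(t_k)/x_k$ for $k<n$ and $y_n=0$. We claim that
\begin{equation}\label{eq:sum}
 x_ky_k=f_kg_k\quad\mbox{and}\quad x_k+y_k\ge f_k+g_k .
\end{equation}
For $k=n$ all four numbers vanish. For $k<n$ the equality holds by definition, and the inequality follows from
\[
 x_k(x_k+y_k-f_k-g_k)=(x_k-f_k)(x_k-g_k)\ge0,
\]
because $x_k$ dominates \emph{both} $f_k$ and $g_k$.

Now let $k<n$ and $\Delta=t_{k+1}-t_k$. If $x_k=x_{k+1}+\Delta$, then \textbf{(G2)} and \eqref{eq:sum} give
\[
 x_ky_k=f_kg_k\le(f_{k+1}+\Delta)(g_{k+1}+\Delta)\le(x_{k+1}+\Delta)(y_{k+1}+\Delta)=x_k(y_{k+1}+\Delta).
\]
Otherwise $x_k$ equals the second entry in \eqref{eq:rec}, so $y_k/t_k=y_{k+1}/t_{k+1}$ and $y_k\le y_{k+1}$. In both cases $t_k+y_k\le t_{k+1}+y_{k+1}$. Hence $t+p(t)/f_T(t)$ is nondecreasing on $T$. Since $f_\delta\ge f>0$ wherever $p>0$, we may pass to the limit along $T$, and $\widetilde\delta$ is nondecreasing.
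\end{proof}

\textbf{Comment.} If $S$ is finite, then $f_\delta=f_S$. So one pass through the data decides whether finitely many diagonal values fit an RMM copula.

\begin{example}
For $0<\theta\le\frac32$ let $\delta(t)=t^2-\theta t^2\max\{0,\frac23-t\}$. Then $\delta$ is a diagonal function and $\delta^\#$ is nondecreasing. It is never the diagonal of an SRMM copula, and it is the diagonal of an RMM copula exactly when $\theta\le\frac34$.
\end{example}

\begin{proof}
On $(0,\frac23)$ the derivative $\delta'(t)=(2-\frac43\theta)t+3\theta t^2$ lies between $0$ and $\frac43+\frac49\theta\le2$, and the first assertion follows. Condition \eqref{eq:sym} fails because the left derivative of $\widehat\delta$ at $\frac23$ is $-\infty$. If $\widetilde\delta$ is nondecreasing, then $t+p(t)/(1-t)\le\widetilde\delta(t)\le\frac23$ for $t<\frac23$. This says that $\theta t^2\le1-t$, and letting $t\uparrow\frac23$ gives $\theta\le\frac34$. For such $\theta$ the functions $\min\{t/2,1-t\}$ and $2\theta t\max\{0,\frac23-t\}$ form a reduced pair.
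\end{proof}

\section{Some properties of the criterion}\label{sec:prop}

Let $S=(0,1]$, and let $\delta$ be a diagonal function, different from $t^2$, with $\delta^\#$ nondecreasing. Let $b=b_\delta$ be the smallest positive zero of $p$. On $(0,b)$ the function $q$ is positive and locally Lipschitz, and $\kappa=q'/q$ satisfies $\kappa(t)\le1/t$ a.e. The continuous form of \eqref{eq:rec} is the equation
\begin{equation}\label{eq:ode}
 y'=A(t,y)\ \ \mbox{a.e. on } (0,b),\qquad A(t,y)=\max\{-1,\kappa(t)y\}.
\end{equation}
The function $A$ is Lipschitz in $y$, locally uniformly in $t$, and $A(t,0)=0$. By Carath\'eodory's theory \cite[Chapter 2]{CoLe}, for $s\in(0,b)$ and $x\ge0$ there is a unique locally Lipschitz solution $t\mapsto\Phi_{t,s}(x)$ on $(0,b)$ with value $x$ at $s$. It is continuous in $(t,s,x)$, strictly increasing in $x$, and positive if $x>0$.

A \emph{supersolution} is a nonnegative locally Lipschitz function $h$ with $h'\ge A(t,h)$ a.e. This inequality means that $\widehat h$ and $h/q$ are nondecreasing. By Gronwall's inequality a supersolution satisfies
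\begin{equation}\label{eq:comp}
 h(s)\le\Phi_{s,t}(h(t))\quad\mbox{and}\quad h(t)\ge\Phi_{t,s}(h(s))\qquad(s\le t).
\end{equation}

\begin{proposition}\label{prop:ode}
The function $f_\delta$ solves \eqref{eq:ode}, and
\[
 f_\delta(t)=\lim_{s\uparrow b}\Phi_{t,s}(1-s)\qquad(0<t<b).
\]
\end{proposition}

\begin{proof}
Let $y_s(t)=\Phi_{t,s}(1-s)$. Since $y_s'\ge-1$, we have $y_s(t)\le1-t$ for $t\le s$. For $s<s'$ this gives $y_{s'}(s)\le y_s(s)$, and so $y_{s'}\le y_s$ on $(0,b)$. Hence $y_s$ decreases to a solution $y$ with $0\le y(t)\le1-t$. If we extend $y$ by $1-t$ on $[b,1]$, it becomes admissible, so $y\le f_\delta$. On the other hand, $f_\delta$ is a supersolution by Lemma \ref{lem:max} and \eqref{eq:lip}, and $f_\delta(s)\le1-s$. By \eqref{eq:comp}, $f_\delta\le y_s$ on $(0,s]$.
\end{proof}

\textbf{Definition.} A positive function $f$ on $(0,b)$ is a \emph{factor} of $\delta$ if $f$ and $p/f$ are supersolutions that do not exceed $1-t$.

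\begin{lemma}\label{lem:fac}
The following holds:
\begin{description}
 \item[(a)] The factors are exactly the restrictions to $(0,b)$ of members of reduced pairs for $\delta$.
 \item[(b)] The set of factors is closed under $f\mapsto p/f$ and under pointwise suprema and infima of nonempty families.
 \item[(c)] Every factor satisfies $f+p/f\ge-p'$ a.e.
 \item[(d)] If $y$ is a positive solution of \eqref{eq:ode}, then $z=p/y$ satisfies $z'\ge A(t,z)$ at almost every point where $y+p/y\ge-p'$.
\end{description}
\end{lemma}

\begin{proof}
Write $g=p/f$. Then $f/q=1/g^*$ and $g/q=1/f^*$. So $f$ and $g$ are both supersolutions if and only if both satisfy \textbf{(G2)} and \textbf{(G3)} on $(0,b)$. This proves \textbf{(b)}, and shows that members of reduced pairs restrict to factors. If $f$ is a factor, then $f$ and $g$ have limits in $[0,1-b]$ at $b$, and the product of these limits is $p(b)=0$. Extend each of them continuously to $[b,1]$ as an affine function vanishing at $1$, and give both the value $0$ at $0$. This is a reduced pair, which proves \textbf{(a)}.

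Part \textbf{(c)} follows from $-p'=-f'g-fg'\le g+f$.

For \textbf{(d)}, note that $\kappa\le1/t$ gives $y'\le y/t$, so $z'/z=\kappa+1/t-y'/y\ge\kappa$. Where $y'=\kappa y$ we get $z'=z/t>0$. Where $y'=-1$ we get $z'=(p'+z)/y$, and this is at least $-1$ if $y+z\ge-p'$.
\end{proof}

For almost every $t\in(0,b)$ define
\[
 \sigma(t)=\max\left\{\delta'(t)-2t,\ 2\sqrt{p(t)}\right\},\qquad r(t)=\frac{\sigma(t)+\sqrt{\sigma(t)^2-4p(t)}}{2}.
\]
Here $\delta'(t)-2t=-p'(t)$. The function $x\mapsto x+p/x$ is increasing for $x\ge\sqrt p$ and takes the value $\sigma$ at $r$. Hence
\begin{equation}\label{eq:r}
 x\ge r\quad\mbox{if and only if}\quad x\ge\sqrt p\ \mbox{ and }\ x+p/x\ge-p'.
\end{equation}

\begin{theorem}\label{thm:diff}
A diagonal function $\delta$, different from $t^2$, is the diagonal of an RMM copula if and only if $\delta^\#$ is nondecreasing and $f_\delta\ge r$ a.e.\ on $(0,b_\delta)$.
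\end{theorem}

\begin{proof}
If $\delta$ is the diagonal of an RMM copula, then it has a factor $f\ge\sqrt p$ by Lemmas \ref{lem:red} and \ref{lem:fac}\textbf{(a)},\textbf{(b)}. By Theorem \ref{thm:main}, Lemma \ref{lem:fac}\textbf{(c)} and \eqref{eq:r}, we have $f_\delta\ge f\ge r$ a.e. Conversely, let $f_\delta\ge r$ a.e. By continuity $f_\delta\ge\sqrt p$ on $(0,b)$, so $0<p/f_\delta\le f_\delta\le1-t$. Then $f_\delta$ is a factor by Proposition \ref{prop:ode} and Lemma \ref{lem:fac}\textbf{(d)}, and Lemma \ref{lem:fac}\textbf{(a)} yields a reduced pair.
\end{proof}

In this notation the second condition in \eqref{eq:sym} says that the discriminant $\sigma^2-4p$ vanishes a.e. Theorem \ref{thm:diff} tells how large it may be for an asymmetric copula.

Each inequality in \eqref{eq:sym} involves $\delta$ at two points only, whereas $f_\delta(t)$ depends on $\delta$ on all of $[t,1]$. The next theorem shows that no bounded number of points will do, even if derivatives at these points may be used.

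\begin{theorem}\label{thm:nonlocal}
For every $N\ge2$ there are a diagonal function $\delta$ and pairwise disjoint closed intervals $J_1,\dots,J_N$ such that $\delta$ is not the diagonal of an RMM copula, but for each $i$ it agrees outside $J_i$ with the diagonal of an RMM copula. In particular, on some neighborhood of any $N-1$ points it agrees with such a diagonal.
\end{theorem}

\begin{proof}
Choose $\frac12=c_0<c_1<\dots<c_{2N+1}=\frac34$ and put $I_k=[c_k,c_{k+1}]$. Call $I_k$ \emph{steep} if $k$ is even. Call the other $I_k$, and also $[0,\frac12]$, \emph{radial}. Let $f(t)=1-t$ and $g(t)=0$ on $[\frac34,1]$, and extend these functions continuously to the left as follows. On the radial intervals $f^*$ and $g^*$ are constant. On the steep intervals $f'=g'=-1$, except that $g'=-1-\varepsilon$ on $I_0$. On $[c_1,\frac34)$ the functions do not depend on $\varepsilon$ and satisfy $0<g<f$. We take $\varepsilon>0$ so small that $g\le f$ everywhere, and we put $p=fg$ and $\delta=t^2-p$.

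Let $J_i$ be the union of $I_{2i-1}$ and the left half of $I_{2i}$. Fix $i$ and write $J_i=[s_1,s_2]$. Since $J_i$ has a radial part and a steep part, both $h=f$ and $h=g$ satisfy
\[
 \frac{s_1}{s_2}\,h(s_2)<h(s_1)<h(s_2)+s_2-s_1 .
\]
Choose $\lambda>1$, independent of $\varepsilon$, such that these inequalities still hold with $\lambda f(s_1)$ and $g(s_1)/\lambda$ in place of $f(s_1)$ and $g(s_1)$. Let $f_i,g_i$ equal $f,g$ on $[s_2,1]$, and let them be affine on $J_i$ with these new values at $s_1$. They satisfy \textbf{(G2)} and \textbf{(G3)} on $[s_1,1]$. Extend $f_i$ to $[0,s_1]$ by the rule that was used for $f$, so that $f_i$ is a generator. Put $g_i=p/f_i$ on $(0,s_1]$ and $g_i(0)=0$.

On the radial intervals to the left of $s_1$ the function $g_i^*$ is constant. On each steep interval to the left of $s_1$ the difference $f_i-f$ is a constant $\eta>0$ that does not depend on $\varepsilon$. There $g_i=gf/(f+\eta)$ is decreasing, and with $\gamma=-g'\in\{1,1+\varepsilon\}$ we have
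\[
 -g_i'=1+(\gamma-1)\frac{f}{f+\eta}-\frac{\eta(f+\eta-g)}{(f+\eta)^2}\le1+\varepsilon-\eta^2,
\]
because $g\le f$ and $f+\eta\le1$. Only finitely many values of $\eta$ occur, so for small $\varepsilon$ all the $g_i$ are generators. Furthermore, $f_ig_i\le(1-t)^2\le t^2$ on $[\frac12,1]$, and $f_i^*g_i^*$ is constant on $(0,\frac12]$. Hence $t^2-f_ig_i$ is nonnegative and is the diagonal of $C_{f_i,g_i}$. It agrees with $\delta$ outside $J_i$.

Since $N\ge2$, the function $\delta$ agrees near every point with the diagonal of an RMM copula. So it is a diagonal function, $\delta^\#$ is nondecreasing, and $b_\delta=\frac34$. Recall that $f/q=1/g^*$. On the radial intervals this gives $f'=\kappa f>0$, and on the steep intervals it gives $-1=f'\ge\kappa f$. Thus $f$ solves \eqref{eq:ode}. As it equals $1-t$ near $\frac34$, Proposition \ref{prop:ode} shows that $f_\delta=f$ on $(0,\frac34)$. Then $\widetilde\delta=t+g$ is strictly decreasing on $I_0$, and Theorem \ref{thm:main} completes the proof.
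\end{proof}

\section{Bounds for RMM copulas with a given diagonal}\label{sec:bounds}

An SRMM copula is determined on $[a_\delta,1]^2$ by its diagonal \cite[Theorem 26]{KoOm}. This fails for general RMM copulas, and we now determine by how much. Let $\delta$, different from $t^2$, be the diagonal of an RMM copula. Then $g_\delta$ and $f_\delta$ are its least and greatest factors. For $t\in(0,b)$ put
\[
 m(t)=\max\left\{\esssup_{0<s<t}\Phi_{t,s}(r(s)),\ \ \esssup_{t<s<b}\frac{p(t)}{\Phi_{t,s}\bigl(p(s)/r(s)\bigr)}\right\},\qquad n(t)=\frac{p(t)}{m(t)}.
\]

\begin{lemma}\label{lem:m}
The function $m$ is the least of the factors $f$ that satisfy $f\ge\sqrt p$. Consequently, every factor $f$ satisfies $f(t)\ge m(t)$ or $f(t)\le n(t)$ at each point $t$.
\end{lemma}

\begin{proof}
A factor $f\ge\sqrt p$ satisfies $f\ge r$ a.e.\ by Lemma \ref{lem:fac}\textbf{(c)} and \eqref{eq:r}. Applying \eqref{eq:comp} to $f$ and to $p/f$ gives $f\ge m$. In particular $0<m\le f_\delta$.

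Fix $t$. Let $y(s)=\Phi_{s,t}(m(t))$ for $s\le t$, and $z(s)=\Phi_{s,t}(n(t))$ for $s\ge t$. The definition of $m$ gives $y\ge r$ a.e.\ on $(0,t)$ and $p/z\ge r$ a.e.\ on $(t,b)$. By \eqref{eq:r} and Lemma \ref{lem:fac}\textbf{(d)}, $p/y$ and $p/z$ are supersolutions on these respective intervals. Also $y\le f_\delta$, as both solve \eqref{eq:ode}. So the function equal to $y$ on $(0,t]$ and to $\min\{p/z,f_\delta\}$ on $[t,b)$ lies between $\sqrt p$ and $f_\delta$, and it is a factor. Its value at $t$ is $m(t)$. Hence $m$ is the infimum of all factors $f\ge\sqrt p$, and it is a factor by Lemma \ref{lem:fac}\textbf{(b)}. For the last assertion, apply this to $\max\{f,p/f\}$.
\end{proof}

For $0<u<v<b$ let $\Gamma$ be the compact set consisting of $v$ and of all $c\in[u,v]$ with $m(c)=n(c)$. Write $y_c(t)=\Phi_{t,c}(m(c))$ and put
\[
 \Lambda(u,v)=\max\left\{\frac{\min\{\Phi_{u,v}(g_\delta(v)),\,n(u)\}}{g_\delta(v)},\ \ \max_{c\in\Gamma}\frac{y_c(u)}{\max\{y_c(v),g_\delta(v)\}}\right\}.
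\]

\begin{theorem}\label{thm:bounds}
Let $\delta$, different from $t^2$, be the diagonal of an RMM copula, and let $a_\delta<u<v<b_\delta$. Every RMM copula $C$ with diagonal $\delta$ satisfies
\[
 uv-p(v)\Lambda(u,v)\le C(u,v)\le uv-\frac{p(u)}{\Lambda(u,v)},
\]
and each bound is attained by some such copula. The same holds for $C(v,u)$.
\end{theorem}

\begin{proof}
The last sentence follows by exchanging the generators. By Lemma \ref{lem:red} it suffices to consider $C=C_{f,g}$ for reduced pairs $(f,g)$. Then $f^*(u)g^*(v)\le f^*(u)g^*(u)\le1$, so
\[
 C(u,v)=uv-p(v)\frac{f(u)}{f(v)}=uv-p(u)\frac{g(v)}{g(u)}.
\]
By Lemma \ref{lem:fac}\textbf{(a)} we have to show that $\Lambda(u,v)$ is the maximum of $f(u)/f(v)$ over all factors $f$.

A positive solution of \eqref{eq:ode} satisfies $(\log y)'=\max\{-1/y,\kappa\}$, and the right side is nondecreasing in $y$. So the quotient of a larger solution by a smaller one is nondecreasing in $t$. It follows that $R(x)=\Phi_{u,v}(x)/x$ is nonincreasing in $x>0$. Let $f$ be a factor. By \eqref{eq:comp}, $f(u)/f(v)\le R(f(v))$. We distinguish three cases.

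If $f(v)\ge m(v)$, then $f(u)/f(v)\le R(m(v))$, which is the term $c=v$ in $\Lambda$.

If $f(u)\le n(u)$, we use $f(v)\ge g_\delta(v)$. It shows that $f(u)/f(v)$ is at most $R(g_\delta(v))$ and at most $n(u)/g_\delta(v)$. So it is at most the first term in $\Lambda$.

Otherwise $f(u)\ge m(u)$ and $f(v)\le n(v)$ by Lemma \ref{lem:m}. Then $f(c)=\sqrt{p(c)}$ for some $c\in[u,v]$, and the same lemma gives $m(c)=n(c)=f(c)$. By \eqref{eq:comp}, $f(u)\le y_c(u)$ and $f(v)\ge y_c(v)$. Since also $f(v)\ge g_\delta(v)$, the quotient is at most the term of $\Lambda$ that belongs to $c$.

It remains to attain the terms of $\Lambda$. They are the quotients $f(u)/f(v)$ of the following functions $f$:
\begin{description}
 \item[(i)] $y_v$ on $(0,v]$, and $m$ on $[v,b)$;
 \item[(ii)] $\min\{\Phi_{t,v}(g_\delta(v)),n(t)\}$ on $(0,v]$, and $g_\delta$ on $[v,b)$;
 \item[(iii)] $\max\{y_c,g_\delta\}$ on $(0,b)$, where $c\in[u,v]$ and $m(c)=n(c)$.
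\end{description}
Apply \eqref{eq:comp} to the supersolutions $m$, $g_\delta$ and $n$. In \textbf{(i)} we get $y_v\ge m$ on $(0,v]$. In \textbf{(ii)} we get $\Phi_{t,v}(g_\delta(v))\ge g_\delta(t)$ on $(0,v]$. In \textbf{(iii)} we get $y_c\ge m$ on $(0,c]$ and $y_c\le n$ on $[c,b)$. Since $f_\delta$ is a solution, it also follows that each of the three functions lies between $g_\delta$ and $f_\delta$. So $f$ and $p/f$ do not exceed $1-t$.

At every point, $f$ coincides either with one of the factors $m,n,g_\delta$, or with a fixed solution $y$ whose value at that point is at least $m$ or at most $n$. At almost all points of the second kind we have $y+p/y\ge m+n\ge-p'$, so Lemma \ref{lem:fac}\textbf{(d)} applies. Two locally Lipschitz functions have the same derivative a.e.\ on the set where they agree. Hence $f$ and $p/f$ are supersolutions, and $f$ is a factor.
\end{proof}

\begin{example}
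Let $\delta(t)=t^2-\theta t^2(1-t)^2$ with $0<\theta\le1$, the diagonal of an Eyraud-Farlie-Gumbel-Morgenstern copula. For $0<u<v\le\frac12$ the bounds of Theorem \ref{thm:bounds} are
\[
 uv\bigl(1-\theta(1-u)^2\bigr)\le C(u,v)\le uv\bigl(1-\theta(1-v)^2\bigr).
\]
\end{example}

\begin{proof}
This is the diagonal of the SRMM copula generated by $\sqrt\theta\,t(1-t)$. Here $a_\delta=0$, $b_\delta=1$, $q(t)=\theta t(1-t)^2$ and $\kappa(t)=1/t-2/(1-t)$. The function equal to $4t(1-t)^2$ on $(0,\frac12]$ and to $1-t$ on $[\frac12,1)$ solves \eqref{eq:ode}, so it is $f_\delta$ by Proposition \ref{prop:ode}. Every factor satisfies $f(u)/f(v)\le q(u)/q(v)$, and $f_\delta$ gives equality. Thus $\Lambda(u,v)=q(u)/q(v)$.
\end{proof}

\section{Diagonals of maxmin copulas}\label{sec:mm}

The reflection \eqref{eq:mm} exchanges the two diagonals of the unit square. So Theorem \ref{thm:main} also describes the opposite diagonals of maxmin copulas. Their main diagonals need a separate argument, because there the two generators cannot be interchanged.

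Since $f(t)g(1-t)\le(1-t)t$, the diagonal of \eqref{eq:mm} is $t^2+f(t)g(1-t)$. Let $\delta$ be a diagonal function different from $t^2$, and put $d(t)=\delta(t)-t^2$. By \textbf{(G3)}, the following condition is necessary for $\delta$ to be of this form:
\begin{description}
 \item[(M1)] $d\ge0$, and the set where $d>0$ is an interval $(\alpha,\beta)$.
\end{description}
Assume \textbf{(M1)} and fix $c\in(\alpha,\beta)$. On $(\alpha,\beta)$ define the locally Lipschitz functions
\[
 \ell(t)=\log\frac{d(t)}{t(1-t)},\qquad w(t)=t\exp\int_c^t\min\{0,\ell'(s)\}\,ds,\qquad \widetilde w(t)=\frac{d(t)}{w(t)},
\]
and the nonincreasing functions
\begin{align*}
 L(t)&=\esssup_{t<s<\beta}\,\max\left\{\widetilde w'(s),\frac{\widetilde w(s)}{s-\alpha}\right\}\in(0,\infty],\\
 U(t)&=\left(\esssup_{\alpha<s<t}\,\max\left\{-w'(s),\frac{w(s)}{\beta-s}\right\}\right)^{-1}\in[0,\infty).
\end{align*}
For $z\ge0$ put
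\[
 V(t,z)=\max\left\{0,\ \min\left\{\frac{1+zw'(t)}{w(t)},\ \frac{z(z-\widetilde w'(t))}{\widetilde w(t)}\right\}\right\}.
\]
This function is locally Lipschitz in $z$, locally uniformly in $t$, and $V(t,0)=0$. So for $0<x<\infty$ the equation $z'=-V(t,z)$ with $z(s)=x$ has a unique solution $t\mapsto\Psi_{t,s}(x)$ on $[s,\beta)$. It is positive and nonincreasing in $t$, and it is continuous and increasing in $x$. Our second condition is:
\begin{description}
 \item[(M2)] $L$ is finite, and $\Psi_{t,s}(L(s))\le U(t)$ whenever $\alpha<s\le t<\beta$.
\end{description}

\begin{theorem}\label{thm:mm}
A diagonal function $\delta$, different from $t^2$, is the diagonal of a maxmin copula if and only if {\rm\textbf{(M1)}} and {\rm\textbf{(M2)}} hold. In that case the generators in \eqref{eq:mm} can be chosen so that, for $t\in(\alpha,\beta)$,
\begin{equation}\label{eq:z}
 f(t)=z(t)w(t)\quad\mbox{and}\quad g(1-t)=\frac{\widetilde w(t)}{z(t)},\quad\mbox{where}\quad z(t)=\sup_{\alpha<s\le t}\Psi_{t,s}(L(s)).
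\end{equation}
\end{theorem}

\begin{proof}
Assume \textbf{(M1)}. Suppose that $d=fh$, where $h(t)=g(1-t)$ and $f,g$ are generators. By \textbf{(G3)}, $f>0$ on $(0,\beta)$ and $h>0$ on $(\alpha,1)$. Together with \textbf{(G1)} this gives $f(\beta)=h(\alpha)=0$. Hence on $(\alpha,\beta)$ the function $f/t$ is nonincreasing, $h/(1-t)$ is nondecreasing, and
\[
 f'\ge-1,\qquad h'\le1,\qquad f\le\beta-t,\qquad h\le t-\alpha .
\]
Conversely, let $f,h$ be positive locally Lipschitz functions on $(\alpha,\beta)$ with these six properties and with $fh=d$. Put $g(1-t)=h(t)$, and set $f=0$ on $[\beta,1]$ and $g=0$ on $[1-\alpha,1]$. By Lemma \ref{lem:ext}, $f$ and $g$ extend to generators, and $f(t)g(1-t)=d(t)$ on $[0,1]$.

Substitute $f=zw$ and $h=\widetilde w/z$. Since $\log(f/t)+\log(h/(1-t))=\ell$, the two monotonicity properties together say that $(\log(f/t))'\le\min\{0,\ell'\}$, that is, $z'\le0$. Therefore $\delta$ is the diagonal of a maxmin copula if and only if there is a positive locally Lipschitz function $z$ on $(\alpha,\beta)$ with
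\begin{equation}\label{eq:zcond}
 0\le-z'\le\min\left\{\frac{1+zw'}{w},\frac{z(z-\widetilde w')}{\widetilde w}\right\}\ \mbox{ a.e.},\qquad \frac{\widetilde w}{t-\alpha}\le z\le\frac{\beta-t}{w}.
\end{equation}

Suppose that \eqref{eq:zcond} holds. Then $z\ge\widetilde w'$ and $1/z\ge-w'$ a.e. As $z$ is nonincreasing, it follows that $L\le z\le U$. Also $z'\ge-V(t,z)$, so Gronwall's inequality gives
\[
 \Psi_{t,s}(L(s))\le\Psi_{t,s}(z(s))\le z(t)\le U(t)\qquad(s\le t).
\]
This is \textbf{(M2)}.

Now assume \textbf{(M2)} and define $z$ by \eqref{eq:z}. Then $0<L\le z\le U<\infty$. For $t_1<t_2$ we claim that
\[
 \Psi_{t_2,t_1}(z(t_1))\le z(t_2)\le z(t_1).
\]
The left side equals $\sup_{s\le t_1}\Psi_{t_2,s}(L(s))$, which gives the first inequality. For the second, $\Psi_{t_2,s}(L(s))$ is at most $\Psi_{t_1,s}(L(s))$ if $s\le t_1$, and at most $L(s)\le L(t_1)$ if $s>t_1$. This proves the claim, and so
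\[
 0\le z(t_1)-z(t_2)\le\int_{t_1}^{t_2}V\bigl(\tau,\Psi_{\tau,t_1}(z(t_1))\bigr)\,d\tau .
\]
Hence $z$ is locally Lipschitz. Let $t_1$ be a point at which $z$ is differentiable and which is a Lebesgue point of $w'$ and $\widetilde w'$. Dividing by $t_2-t_1$ and letting $t_2\downarrow t_1$, we obtain $0\le-z'(t_1)\le V(t_1,z(t_1))$. At such a point we also have $z\ge L\ge\widetilde w'$ and $1/z\ge1/U\ge-w'$. So the minimum in \eqref{eq:zcond} is nonnegative there and equals $V$. The last two inequalities in \eqref{eq:zcond} follow from $L\le z\le U$ and the continuity of $w$ and $\widetilde w$.
\end{proof}

\end{document}
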